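\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Toeplitz $XX'$ matrices at rational aspect ratios]{Phase transitions of Toeplitz $XX'$ matrices at every rational aspect ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies how the limits of linear eigenvalue statistics of $TT'$ depend on $\lambda=\lim p/n$, where $T=n^{-1/2}(a_{i-j})$ is an $n\times p$ Toeplitz matrix with independent standardized real inputs whose moments are uniformly bounded. For a reduced fraction $u/v$, put $h=\max\{u,v,2\}$ in the symmetric case, and $h=u+v$ in the non-symmetric and Hankel cases. We show that for $r\geq3$, the $r$-th limiting moment is a piecewise polynomial in $\lambda$ whose breakpoints are exactly the fractions with $h\leq r/2+1$. At each of them, the first discontinuous derivative has order $2h-1$. For all $s>0$ outside a countable set, the limit of $\frac1n\E\log\det(I+sTT')$ has a transition of this order at every positive rational, and has derivatives of all orders at every irrational. For Gaussian inputs, the same holds for the limiting variance. As a result, the limiting Stieltjes transform satisfies no equation analytic jointly in its value, its argument and $\lambda$. The proofs use wall crossing for flow polytopes.
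\end{abstract}

\maketitle

\section{Introduction and main results}

For an $n\times p$ random matrix $X$ and a test function $f$, the quantity $\Tr f(XX')$ is called a linear eigenvalue statistic of $XX'$. When $n\to\infty$ and $p/n\to\lambda\in(0,\infty)$, its limiting mean and variance are functions of the aspect ratio $\lambda$. For i.i.d.\ entries of variance $1/n$, these were found by Mar\v{c}enko and Pastur \cite{MP} and by Bai and Silverstein \cite{BS}. In that case the dependence on $\lambda$ is simple. The moments of the limiting spectral distribution (LSD) are polynomials in $\lambda$, and its Stieltjes transform $m$ at the point $-s$ solves
\begin{equation}\label{eq:MP}
sm^2+(s+\lambda-1)m-1=0 .
\end{equation}

For square symmetric Toeplitz matrices, the LSD was obtained by Bryc, Dembo and Jiang \cite{BDJ} and by Hammond and Miller \cite{HM}. Its moments are sums of volumes of polytopes. Fluctuations were studied by Chatterjee \cite{Ch} and by Liu, Sun and Wang \cite{LSW}. For rectangular Toeplitz and Hankel matrices $X$, the LSD of $XX'$ is due to Bose, Gangopadhyay and Sen \cite{BGS}. Kiran Kumar, Maurya and Saha \cite{KMS} proved central limit theorems for polynomial test functions and Schatten norms, and expressed the limiting moments and covariances as sums of integrals involving $\lambda$. For recent results on the extreme singular values, see \cite{OK} and \cite{On}.

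In this paper we ask what kind of functions of $\lambda$ these limits are. The closest earlier result known to us concerns a different parameter. Liu and Wang \cite[Section 4]{LW} computed the fourth moment for square Toeplitz band matrices, and found two different formulas according as the relative bandwidth is below or above $1/2$. We show that the limits for rectangular matrices are singular at \emph{every} rational $\lambda$, and we find the exact order of each singularity.

\vskip3pt
\noindent\textbf{Toeplitz matrix:} Let $T=n^{-1/2}(a_{i-j})_{1\leq i\leq n,\,1\leq j\leq p}$. As in \cite{KMS}, we consider two types.
\begin{enumerate}[(I)]
\item $T$ is \emph{symmetric} if its inputs are $\{a_i\}_{i\geq0}$ and $a_{-i}=a_i$.
\item $T$ is \emph{non-symmetric} if its inputs are $\{a_i\}_{i\in\Z}$.
\end{enumerate}

\noindent\textbf{Assumption I.} The inputs are independent real random variables with mean zero and variance one, and $\sup_i\E|a_i|^k<\infty$ for every $k$. We also allow $a_0\equiv0$.

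\vskip3pt
With limits taken as $n\to\infty$ and $p/n\to\lambda$, put
\[
M_r(\lambda)=\lim\frac1n\E\Tr(TT')^r,\qquad
\sigma_{k,l}(\lambda)=\lim\frac1n\Cov\big(\Tr(TT')^k,\Tr(TT')^l\big).
\]
Whenever $\sigma_{k,l}$ appears, we assume that $\E a_i^4=\kappa$ for all $i\neq0$. The LSD $\mu_\lambda$ of $TT'$ is the unique probability measure with moments $M_r(\lambda)$.

For coprime positive integers $u,v$, define the \emph{height} and the \emph{sign} of $u/v$ by
\[
h(u/v)=\begin{cases}\max\{u,v,2\}&\text{if $T$ is symmetric},\\ u+v&\text{if $T$ is non-symmetric},\end{cases}
\qquad \varepsilon(u/v)=(-1)^{u+v+h(u/v)} .
\]

\begin{definition}
A function $F$ on $(0,\infty)$ is \emph{regular} if, for every integer $H\geq1$, it is of class $C^{2H}$ on each compact interval whose interior contains no rational of height at most $H$. Derivatives at endpoints are one-sided.
\end{definition}

Only finitely many rationals have height at most $H$. So a regular function is $C^2$ on $(0,\infty)$ and has derivatives of all orders at every irrational. Near a rational $\lambda_0$ of height $h$ it is $C^{2h-2}$, and the jump
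\[
J_{\lambda_0}F=F^{(2h-1)}(\lambda_0+)-F^{(2h-1)}(\lambda_0-)
\]
exists. We say that $F$ has a \emph{transition} at $\lambda_0$ if $J_{\lambda_0}F\neq0$. Thus a transition always has order exactly $2h-1$. A \emph{breakpoint} of a piecewise polynomial is a point near which it is not a single polynomial.

The following theorem locates all singularities of the limiting moments.

\begin{theorem}\label{thm:moments}
Let $T$ be a symmetric or non-symmetric Toeplitz matrix satisfying Assumption I, and let $r\geq3$. Then $M_r$ is a regular piecewise polynomial of degree at most $r+1$. Its breakpoints are exactly the positive rationals $\lambda_0$ with
\[
h(\lambda_0)\leq \frac r2+1 .
\]
It has a transition at each of them, and $\varepsilon(\lambda_0)J_{\lambda_0}M_r>0$.
\end{theorem}

In other words, $\lambda$ is a breakpoint when a certain ratio belongs to the Farey sequence of order $\lfloor r/2\rfloor+1$. The ratio is $\min\{\lambda,1/\lambda\}$ in the symmetric case and $\lambda/(1+\lambda)$ in the non-symmetric case. For example, $\lambda=3/2$ first appears in the fifth derivative of $M_4$ for symmetric matrices, and in the ninth derivative of $M_8$ for non-symmetric matrices.

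Next we consider the covariances in the central limit theorems of \cite{KMS}.

\begin{theorem}\label{thm:cov}
Let $T$ be as in Theorem \ref{thm:moments}, with $\E a_i^4=\kappa$ for $i\neq0$, and let $k,l\geq1$. Then $\sigma_{k,l}$ is a regular piecewise polynomial, and all its breakpoints are rationals of height at most $(k+l)/2+1$. For every positive rational $\lambda_0$ we have $\varepsilon(\lambda_0)J_{\lambda_0}\sigma_{k,l}\geq0$. The inequality is strict if $\kappa>1$ and $\min\{k,l\}\geq2h(\lambda_0)-3$.
\end{theorem}

A single non-polynomial test function can detect all the rationals at once. Let $\mathcal F$ be the class of functions $f:[0,\infty)\to\R$ such that $g(y)=f(y^2)$ is smooth on $\R$ and $|g^{(j)}(y)|\leq C_je^{C_j|y|}$ for every $j\geq0$ and some constants $C_j$. Put
\[
L_f(\lambda)=\int f\,d\mu_\lambda,\qquad \sigma_f^2(\lambda)=\lim\frac1n\Var\Tr f(TT').
\]

\begin{theorem}\label{thm:smooth}
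Let $T$ be as in Theorem \ref{thm:moments}.
\begin{enumerate}[(i)]
\item For every $f\in\mathcal F$, the function $L_f$ is regular.
\item If $f(x)=\cosh(s\sqrt x)$ with $s>0$, then $L_f$ has a transition at every positive rational.
\item For all $s>0$ outside a countable set, the same is true when $f(x)$ is $\log(1+sx)$, $(1+sx)^{-1}$ or $e^{-sx}$.
\item If the inputs are standard Gaussian, then $\sigma_f^2$ exists for every $f\in\mathcal F$, and (i)--(iii) hold with $\sigma_f^2$ in place of $L_f$.
\end{enumerate}
\end{theorem}

The functions in (ii) and (iii) are therefore nowhere analytic, although they have derivatives of all orders at every irrational. This rules out any analytic analogue of \eqref{eq:MP}, even locally.

\begin{corollary}\label{cor:noeq}
Let $T$ be as in Theorem \ref{thm:moments} and let $m(s,\lambda)=\int(x+s)^{-1}d\mu_\lambda(x)$. Let $\Phi$ be real analytic on a connected open set $\Omega\subset\R^3$. Suppose that $(m(s,\lambda),s,\lambda)\in\Omega$ and $\Phi(m(s,\lambda),s,\lambda)=0$ for all $(s,\lambda)$ in a non-empty open subset of $(0,\infty)^2$. Then $\Phi\equiv0$.
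\end{corollary}

\noindent\textbf{Hankel and Hermitian matrices:} Reversing the rows of a non-symmetric Toeplitz matrix gives a Hankel matrix with the same singular values. So all the results hold for Hankel matrices, with $h=u+v$. The Hermitian Toeplitz matrices of \cite[Section 6]{KMS} are shown there to have the same limiting moments as the symmetric ones. So the statements about $M_r$, $L_f$ and $m$ hold for them too.

\begin{remark}
Two points are left open. We do not determine the exact set of breakpoints of $\sigma_{k,l}$ between the two bounds of Theorem \ref{thm:cov}. We also do not know whether the exceptional set in Theorem \ref{thm:smooth}(iii) is empty.
\end{remark}

The rationals arise as follows. Each volume in the moment formula is the volume of a set of flows on a graph. Row indices become edges of capacity $1$, and column indices become edges of capacity $\lambda$. At $\lambda=u/v$, a cut of the graph can be balanced by $u$ full edges of the first kind and $v$ full edges of the second kind.

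Piecewise polynomiality of such volumes, and their change across a generic point of a wall, are well understood; see Dahmen and Micchelli \cite{DM}, and Paradan's formula in Boysal and Vergne \cite{BV}. Cuts of graphs play a similar role for double Hurwitz numbers \cite{CJM}. Three further steps are needed here. Our parameters lie on many walls at once, so we perturb them. A moment is a sum of many volumes, so we must exclude cancellation, and we do this by showing that all leading jumps have the same sign. Finally, every rational must be realized by a graph of the smallest possible size which comes from a single trace.

The paper is arranged as follows. Section \ref{sec:prelim} introduces the graphs and volumes, and Section \ref{sec:wall} studies one volume as a function of $\lambda$. In Section \ref{sec:poly} we construct the extremal graphs and prove Theorems \ref{thm:moments} and \ref{thm:cov}. Theorem \ref{thm:smooth} is proved in Section \ref{sec:smooth}. Section \ref{sec:app} treats the Stieltjes transform and the Schatten norms.

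\section{Preliminaries}\label{sec:prelim}

We treat one trace and two traces together. For one trace, let $r=k$ and let $\gamma$ be the cycle $(1\,2\cdots2k)$. For two traces, let $r=k+l$ and $\gamma=(1\cdots2k)(2k+1\cdots2r)$. We write $[N]=\{1,\dots,N\}$. A block of a partition of $[2r]$ is a \emph{cross block} if it meets two cycles of $\gamma$.

\begin{definition}
A pair-partition $\pi$ of $[2r]$ is \emph{admissible} if
\begin{enumerate}[(i)]
\item in the case of two traces, it has a cross block;
\item in the non-symmetric case, each block has one odd and one even element.
\end{enumerate}
The sets of admissible pair-partitions are denoted by $\mathcal A(k)$ and $\mathcal A(k,l)$.
\end{definition}

\begin{definition}
For admissible $\pi$, let $G_\pi$ be the directed multigraph whose vertices are the $r$ blocks of $\pi$ and whose edges are the elements of $[2r]$. The edge $q$ goes from the block containing $\gamma^{-1}q$ to the block containing $q$. It is \emph{red} if $q$ is odd and \emph{blue} if $q$ is even.
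\end{definition}

The graph $G_\pi$ may have loops. It has the following properties.
\begin{enumerate}
\item[(G1)] It is connected. Of the four half-edges at each vertex, two are incoming and two are outgoing, and two are red and two are blue.
\item[(G2)] In the non-symmetric case, the incoming half-edges at each vertex have different colours.
\item[(G3)] Its edges form one closed directed trail of length $2k$, or two such trails of lengths $2k$ and $2l$, along which the colours alternate.
\end{enumerate}
Conversely, every graph with these properties is some $G_\pi$. Indeed, number the edges along the trails, starting each trail at a red edge, and pair two edges when they have the same head.

Give an edge $e$ the capacity $c_e(\lambda)=1$ if it is red and $c_e(\lambda)=\lambda$ if it is blue. For $x\in\R^{2r}$, let $\partial x\in\R^r$ record the outflow minus the inflow at each vertex. For $b\in\R^r$ with coordinate sum zero, put
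\[
P(\lambda,b)=\{x:\ \partial x=b,\ 0\leq x_e\leq c_e(\lambda)\text{ for all }e\}.
\]
The values of $x$ on the $r+1$ edges outside a spanning tree are coordinates on $\{\partial x=b\}$. For any two trees, the linear part of the change of coordinates is an integer matrix with an integer inverse. So the volume $V(\lambda,b)$ of $P(\lambda,b)$ in these coordinates does not depend on the tree. We write $V_\pi(\lambda)=V(\lambda,0)$.

The next lemma is the usual counting argument of \cite{BDJ,BGS,LSW,KMS}. We include it because the signs of the weights matter later.

\begin{lemma}\label{lem:formula}
Under Assumption I,
\[
M_r=\sum_{\pi\in\mathcal A(r)}V_\pi,\qquad \sigma_{k,l}=\sum_{\pi\in\mathcal A(k,l)}\omega_\pi V_\pi,
\]
where $\omega_\pi=\kappa-1\geq0$ if $\pi$ has exactly two cross blocks, and $\omega_\pi=2$ otherwise.
\end{lemma}

\begin{proof}
Let $x_q$ range over $[n]$ for odd $q$ and over $[p]$ for even $q$. Call $d_q=x_{\gamma q}-x_q$ the $q$-th step. Expand the traces, and express moments through cumulants. Both quantities are then limits of
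\[
n^{-r-1}\sum_\pi\sum_x\prod_{B\in\pi}\operatorname{cum}\big(a_{(-1)^qd_q}:q\in B\big).
\]
Here $\pi$ runs over all partitions of $[2r]$ for one trace, and over those with a cross block for two traces.

The cumulants are bounded. A cumulant vanishes unless $|B|\geq2$ and all its arguments are the same input. So the steps in $B$ have the form $\pm\delta_B$. Their relative signs are arbitrary in the symmetric case, and are dictated by the parities in the non-symmetric case. Fix these signs. Each cycle of $\gamma$ gives a linear equation $\sum d_q=0$ in the variables $\delta_B$. If there are $c$ cycles and these equations have rank $\rho$, there are $O(n^{|\pi|+c-\rho})$ choices of $x$.

For one trace, the order $n^{r+1}$ requires $|\pi|=r$ and $\rho=0$. So $\pi$ is a pair-partition and paired steps are opposite, which makes $\pi$ admissible. The equations $d_q+d_{q'}=0$ for $\{q,q'\}\in\pi$ say exactly that $\partial x=0$ on $G_\pi$. Integer solutions correspond to integer values outside a spanning tree. Their number, divided by $n^{r+1}$, therefore tends to $V_\pi(\lambda)$.

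For two traces, the order $n^{r+1}$ arises in two cases.

\vskip2pt
\noindent\textbf{Case I:} $|\pi|=r$ and $\rho=1$. A cross block occurs in both equations, so $\rho=0$ is impossible. The equations are proportional exactly when the steps in each non-cross block are opposite, and the steps in the cross blocks are either all opposite or all equal. Reversing the second walk interchanges these two possibilities. The contribution is $2\sum_{\pi\in\mathcal A(k,l)}V_\pi$.

\vskip2pt
\noindent\textbf{Case II:} $|\pi|=r-1$ and $\rho=0$. Every block then meets each cycle in an even number of elements. So there is one block of size four, with steps $\delta,-\delta$ in each cycle, and the other blocks are non-cross pairs with opposite steps. Split the large block into two cross pairs with opposite steps. This is a bijection onto the admissible pair-partitions with exactly two cross blocks. It preserves the solution set, because for such a pair-partition the equation of the first cycle forces its two cross steps to be opposite. Each of these terms carries the fourth cumulant $\kappa-3$.

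\vskip2pt
In all the contributing cases, the solutions with a zero step number $O(n^r)$. So overlaps between sign patterns, and the law of $a_0$, do not affect the limit.
\end{proof}

\begin{example}\label{ex:one}
Let $\chi=\mathbf 1_{[0,1]}*\mathbf 1_{[0,\lambda]}$. The partition $\{\{1,4\},\{2,5\},\{3,6\}\}$ belongs to $\mathcal A(3)$ for both types. Its equations are $x_1+x_4=x_2+x_5=x_3+x_6$, so
\[
V_\pi(\lambda)=\int\chi^3=\lambda-\tfrac12+\tfrac12(1+\lambda)(1-\lambda)_+^3,\qquad J_1V_\pi=6 .
\]
Similarly, $\{\{1,4\},\{2,3\}\}\in\mathcal A(1,1)$ has volume $\int\chi^2=\lambda-\frac13+\frac13(1-\lambda)_+^3$, and its jump at $1$ equals $2$.
\end{example}

\section{Volumes as functions of the aspect ratio}\label{sec:wall}

In this section we fix an admissible $\pi$ with $r$ blocks and write $G=G_\pi$.

\subsection{Walls and resonances}
A set $S$ of vertices is a \emph{side} if $S$ and $S^c$ are non-empty and induce connected subgraphs. The set $K=K(S)$ of edges between $S$ and $S^c$ is called a \emph{bond}. The bonds are exactly the minimal sets of edges whose removal disconnects $G$. For $e\in K$, put $\theta_e=1$ if $e$ leaves $S$, and $\theta_e=-1$ otherwise. By (G1), exactly half of the edges of $K$ leave $S$, and $K$ contains an even number of edges of each colour.

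For $U\subset K$, define integers $\alpha,\beta$ by
\[
\sum_{e\in U}\theta_ec_e(\lambda)=\alpha-\beta\lambda .
\]
Note that $|U|\equiv\alpha+\beta\pmod2$. Write $b(S)=\sum_{w\in S}b_w$. The \emph{wall} of $(S,U)$ is the hyperplane
\[
\{(\lambda,b):\ b(S)=\alpha-\beta\lambda\}.
\]
Replacing $S$ by $S^c$ changes the signs of $\alpha$ and $\beta$, and gives the same wall.

Call an edge \emph{tight} at $x\in P(\lambda,b)$ if $x_e\in\{0,c_e(\lambda)\}$. Summing $\partial x=b$ over $S$ gives
\begin{equation}\label{eq:cut}
\sum_{e\in K}\theta_ex_e=b(S).
\end{equation}
Hence, if all edges of $K$ are tight, then $(\lambda,b)$ lies on the wall of $(S,U)$, where $U$ is the set of edges of $K$ at capacity.

\begin{definition}
The pair $(S,U)$ is a \emph{resonance} at $\lambda_0>0$ if $\beta>0$ and $\alpha=\beta\lambda_0$. Its \emph{size} is $|K|$ and its \emph{sign} is $(-1)^{\alpha+\beta+|K|/2}$. It is \emph{strict} if some $x\in P(\lambda_0,0)$ is at capacity on $U$, vanishes on $K\setminus U$, and has no tight edge outside $K$.
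\end{definition}

Resonances occur only at rationals. The following lemma explains the definitions of $h$ and $\varepsilon$.

\begin{lemma}\label{lem:size}
Suppose that $G$ has a resonance at $\lambda_0$, and let $h=h(\lambda_0)$. Then its size is at least $2h$. If its size equals $2h$, its sign is $\varepsilon(\lambda_0)$. Moreover, $r\geq2h-2$.
\end{lemma}

\begin{proof}
Write $\lambda_0=u/v$ in lowest terms, so that $(\alpha,\beta)=(qu,qv)$ for an integer $q\geq1$. At least $qu$ red edges leave $S$, and at least $qv$ blue edges enter $S$.

In the non-symmetric case, (G2) shows that as many blue edges leave $S$ as enter it. So $|K|/2\geq q(u+v)$. In the symmetric case, $|K|/2\geq q\max\{u,v\}$. Thus, except when $T$ is symmetric and $\lambda_0=1$, we have $|K|\geq2qh$. Equality $|K|=2h$ then forces $q=1$, and the sign is $(-1)^{u+v+h}$. In the remaining case, $K$ contains both colours, so $|K|\geq4=2h$. If $|K|=4$, the sign is $(-1)^{2q+2}=1=\varepsilon(1)$.

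Finally, a side with $j$ vertices contains at least $j-1$ edges. Counting half-edges gives $4j\geq2(j-1)+|K|$, so $j\geq h-1$. Apply this to $S$ and to $S^c$.
\end{proof}

\subsection{Crossing one wall}
The next two lemmas are instances of the general theory; compare \cite[Proposition 9 and Theorem 23]{BV}. We give direct proofs in our normalization.

\begin{lemma}\label{lem:chamber}
The function $V(\lambda,b)$ is continuous. On each of the finitely many components of the complement of the walls, it is a polynomial in $(\lambda,b)$ of degree at most $r+1$.
\end{lemma}

\begin{proof}
Bonds have even size, so every edge lies on a cycle. Thus each $x_e$ is a non-constant affine function of the coordinates, and continuity follows by dominated convergence.

Off the walls, the tight edges at a point of $P(\lambda,b)$ contain no bond. They therefore lie outside some spanning tree, and the tight constraints are linearly independent. So the polytope is empty or simple, and its combinatorial type is locally constant in $(\lambda,b)$. Its vertices are locally affine functions of $(\lambda,b)$, and a triangulation gives the claim.
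\end{proof}

Call $b$ \emph{generic} if $1,b_1,\dots,b_{r-1}$ are linearly independent over $\mathbb Q$. For such $b$, the line $\{(\lambda,b):\lambda\in\R\}$ meets no wall with $\beta=0$. It meets a wall with $\beta>0$ at
\begin{equation}\label{eq:crossing}
\lambda_*=\frac{\alpha-b(S)}{\beta}.
\end{equation}
This number determines the triple $(S,\alpha,\beta)$. Indeed, on the space of vectors with sum zero, the linear forms $b(S)$ and $b(S')$ are positive multiples of each other only if $S=S'$.

For $U\subset K$ with the given values of $\alpha$ and $\beta$, consider the face of $P(\lambda_*,b)$ on which $x_e=c_e$ for $e\in U$ and $x_e=0$ for $e\in K\setminus U$. Choose spanning trees of $S$ and $S^c$, and use the remaining edges inside $S$ and $S^c$ as coordinates. Let $W_U\geq0$ be the volume of the face in these coordinates. As before, it does not depend on the trees. If there are no remaining edges, $W_U$ is $1$ or $0$ according as the face is non-empty or empty.

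\begin{lemma}\label{lem:wall}
Let $b$ be generic, let $\lambda_*>0$ be as in \eqref{eq:crossing}, and put $N=|K(S)|$. Then $V(\cdot,b)$ is $C^{N-2}$ near $\lambda_*$, and its derivative of order $N-1$ jumps there by
\begin{equation}\label{eq:jump}
(-1)^{\alpha+\beta+N/2}\,\beta^{N-1}\sum_UW_U ,
\end{equation}
where the sum is over the sets $U\subset K(S)$ with the given $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Cover $P(\lambda_*,b)$ by finitely many balls in $\R^{2r}$ centred at its points. Take them so small that every inequality which is strict at the centre stays strict on the ball for all $\lambda$ near $\lambda_*$. Choose a subordinate smooth partition of unity on a neighbourhood of $P(\lambda_*,b)$. This neighbourhood contains $P(\lambda,b)$ for $\lambda$ near $\lambda_*$. Let $\phi$ be one member of the partition, and let $Z$ be the set of tight edges at the centre of its ball. For $e\in Z$, let $y_e$ be the slack, $x_e$ or $c_e(\lambda)-x_e$, which vanishes at the centre. We study $\int_{P(\lambda,b)}\phi$.

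\vskip2pt
\noindent\textbf{Case I:} $G-Z$ is connected. Choose a spanning tree avoiding $Z$. Use the slacks on $Z$ and the flows on the other non-tree edges as coordinates. The domain of integration becomes the fixed set $\{y_e\geq0,\ e\in Z\}$. So the integral is smooth in $\lambda$.

\vskip2pt
\noindent\textbf{Case II:} $G-Z$ is disconnected. Every bond contained in $Z$ gives a wall through $(\lambda_*,b)$. By genericity, $K=K(S)$ is the only such bond, and the set $U$ of its edges at capacity has the given $\alpha,\beta$. If $G-Z$ had three or more components, contracting them would produce two different bonds inside $Z$. So its components are $S$ and $S^c$. Choose spanning trees of these avoiding $Z$.

Put $\eta_e=-\theta_e$ for $e\in U$, and $\eta_e=\theta_e$ for $e\in K\setminus U$. With $y=(y_e)_{e\in K}$, equation \eqref{eq:cut} becomes
\[
\eta\cdot y=\beta(\lambda-\lambda_*).
\]
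For arbitrary $y\in\R^N$, determine the flows on the two trees by imposing $\partial x=b$ at all vertices except one root in each tree. Then integrate $\phi$ over the non-tree edges inside $S$ and $S^c$, using non-negative slacks for those in $Z$. The result is a smooth function $\Psi(y,\lambda)$ with compact support in $y$. The two trees and one edge of $K$ form a spanning tree of $G$. Therefore
\[
\int_{P(\lambda,b)}\phi=I\big(\beta(\lambda-\lambda_*),\lambda\big),
\]
where $I(\cdot,\lambda)$ is the continuous density of the image of $\Psi(y,\lambda)\mathbf 1_{\{y\geq0\}}dy$ under $y\mapsto\eta\cdot y$.

Integrating by parts twice in each variable gives, as $|\xi|\to\infty$,
\[
\int I(t,\lambda)e^{-i\xi t}dt=\int_{y\geq0}\Psi(y,\lambda)e^{-i\xi\,\eta\cdot y}dy
=\frac{\Psi(0,\lambda)\prod_e\eta_e}{(i\xi)^N}+O(|\xi|^{-N-1}).
\]
The same holds for all derivatives in $\lambda$, locally uniformly. The Fourier transform of $t_+^{N-1}e^{-t}/(N-1)!$ is $(1+i\xi)^{-N}$. By Fourier inversion,
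\[
I(t,\lambda)-\Psi(0,\lambda)\Big(\prod_e\eta_e\Big)\frac{t_+^{N-1}e^{-t}}{(N-1)!}
\]
is of class $C^{N-1}$ in $(t,\lambda)$. So the integral of $\phi$ is $C^{N-2}$, and its next derivative jumps by $\beta^{N-1}\Psi(0,\lambda_*)\prod_e\eta_e$.

\vskip2pt
Now $\prod_e\eta_e=(-1)^{|U|+N/2}=(-1)^{\alpha+\beta+N/2}$, and $\Psi(0,\lambda_*)$ is the integral of $\phi$ over the face indexed by $U$. By the choice of the balls, $\phi$ vanishes on the faces indexed by the other sets, and the functions of Case I vanish on all these faces. Summing over $\phi$ proves \eqref{eq:jump}.
\end{proof}

\subsection{Removing the perturbation}
The line $b=0$ lies in the wall of $(S,\emptyset)$ for every side $S$, so Lemma \ref{lem:wall} does not apply to it directly. We reach it by a limit.

\begin{proposition}\label{pro:volume}
Let $\pi$ be admissible with $r$ blocks.
\begin{enumerate}[(i)]
\item $V_\pi$ is a piecewise polynomial of degree at most $r+1$, and all its breakpoints are rationals of height at most $r/2+1$.
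\item $V_\pi$ is regular, and $\varepsilon(\lambda_0)J_{\lambda_0}V_\pi\geq0$ for every positive rational $\lambda_0$.
\item This inequality is strict if $G_\pi$ has a strict resonance of size $2h(\lambda_0)$ at $\lambda_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $b\to0$ along a sequence of generic vectors. The points \eqref{eq:crossing} tend to the numbers $\alpha/\beta$. On a compact interval with no resonance, $V(\cdot,b)$ is therefore eventually a polynomial of degree at most $r+1$. The same is true of its pointwise limit $V_\pi$. Together with Lemma \ref{lem:size}, this proves (i).

Fix a rational $\lambda_0$ of height $h$. Let $P^-$ and $P^+$ be the polynomials which represent $V_\pi$ immediately to the left and to the right of $\lambda_0$. Let $w$ run over the distinct triples $(S,\alpha,\beta)$ of resonances at $\lambda_0$, and put $N_w=|K(S)|$. Let $D_{w,b}(\lambda)$ be the polynomial representing $V(\cdot,b)$ just to the right of the point \eqref{eq:crossing}, minus the polynomial just to its left. Telescoping gives
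\[
P^+-P^-=\lim_{b\to0}\sum_wD_{w,b}.
\]

Each $D_{w,b}$ is obtained by fixing $b$ in a difference of two of the finitely many polynomials of Lemma \ref{lem:chamber}. So its coefficients stay bounded, and along a subsequence $D_{w,b}\to D_w$ for every $w$. By Lemma \ref{lem:wall}, the derivatives of $D_w$ of order at most $N_w-2$ vanish at $\lambda_0$, and $D_w^{(N_w-1)}(\lambda_0)$ is the limit of \eqref{eq:jump}.

By Lemma \ref{lem:size}, $N_w\geq2h$. Thus $V_\pi$ is $C^{2h-2}$ near $\lambda_0$. Since $\lambda_0$ was arbitrary, $V_\pi$ is regular. Only the triples with $N_w=2h$ contribute to $J_{\lambda_0}V_\pi$, and each contributes zero or a number of sign $\varepsilon(\lambda_0)$. This proves (ii).

For (iii), let $(S,U)$ be the strict resonance. On its wall, the flows inside $S$ and $S^c$ are affine functions of $(\lambda_*,b)$ and the coordinates of the face. At $(\lambda_0,0)$, all their inequalities are strict for some value of the coordinates. They remain strict on a fixed neighbourhood of that value when $b$ is small. So $W_U$ stays bounded away from zero.
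\end{proof}

\begin{example}
In the symmetric case, $\{\{1,3\},\{2,4\}\}\in\mathcal A(2)$ gives two vertices, joined by two red edges in one direction and two blue edges in the other. The resonances have $\alpha,\beta\in\{1,2\}$, and there are $\binom2\alpha\binom2\beta$ sets $U$ for each pair. Formula \eqref{eq:jump} gives the jumps $-16$, $12$ and $-2$ at $\frac12$, $1$ and $2$. This agrees with the direct computation
\[
M_2(\lambda)=1+\lambda+\lambda^2-\tfrac13(1-2\lambda)_+^3+2(1-\lambda)_+^3-\tfrac13(2-\lambda)_+^3 .
\]
At $\lambda=1$ we recover the fourth moment $8/3$ of \cite{BDJ,HM}.
\end{example}

\section{Toeplitz matrices with polynomial test functions}\label{sec:poly}

We now show that the bounds of Lemma \ref{lem:size} are attained. Fix coprime integers $u>v\geq1$ and put $h=h(u/v)$. We multiply all flows by $v$, so that red edges have capacity $v$ and blue edges have capacity $u$. A \emph{leg} is a directed coloured half-edge attached to one vertex.

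\begin{definition}
A \emph{half} is a directed coloured path on $h-1$ vertices with $2h$ legs, satisfying the conditions on half-edges in (G1) and (G2), together with a flow which is conserved at each vertex and has the following properties.
\begin{enumerate}[(a)]
\item No edge of the path is tight.
\item Exactly $u$ outgoing red legs and $v$ incoming blue legs are at capacity. All other legs carry zero.
\end{enumerate}
\end{definition}

\subsection{Symmetric Toeplitz matrices}
Here $h=u$. Put $s_0=u$. For $1\leq j\leq u-1$, let $s_j\in[u-1]$ be the residue of $-jv$ modulo $u$. Then $s_j=v$ if and only if $j=u-1$.

Take vertices $1,\dots,u-1$ and edges $e_0,\dots,e_{u-1}$, where $e_{j-1}$ enters the vertex $j$ and $e_j$ leaves it. Thus $e_0$ and $e_{u-1}$ are legs. Let $e_j$ carry the flow $s_j$. Give each vertex an additional outgoing red leg with flow $v$. Colour $e_{u-1}$ red. Then, for $j=u-1,\dots,1$ in turn, proceed as follows.
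\begin{itemize}
\item If $s_{j-1}>v$, colour $e_{j-1}$ blue. Attach to $j$ an incoming leg with flow $0$, whose colour is opposite to that of $e_j$.
\item If $s_{j-1}<v$, give $e_{j-1}$ the colour opposite to that of $e_j$. Attach to $j$ an incoming blue leg with flow $u$.
\end{itemize}
Each vertex now has two half-edges of each colour. The flow is conserved, since $s_{j-1}=s_j+v$ in the first case and $s_{j-1}+u=s_j+v$ in the second. For $1\leq j\leq u-2$ we have $0<s_j<u$, and $e_j$ is red only if $s_j<v$. This gives (a).

The $u$ outgoing legs are red and at capacity. Each incoming leg either carries zero or is blue with flow $u$. By conservation, exactly $v$ are of the second kind. This gives (b).

\subsection{Non-symmetric Toeplitz matrices}
Here $h=u+v$. Take vertices $t=1,\dots,u+v-1$, and give the vertex $t$ four half-edges with the following flows:
\[
\begin{array}{c|cc}
&\text{red}&\text{blue}\\ \hline
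\text{incoming}&(t-u)_+&\min\{t,u\}\\
\text{outgoing}&\min\{t,v\}&(t-v)_+
\end{array}
\]
Both rows add up to $t$. For $t<v$, join the outgoing red half-edge of $t$ to the incoming red half-edge of $t+u$. For $t>v$, join the outgoing blue half-edge of $t$ to the incoming blue half-edge of $t-v$. The flows agree, and none of these edges is tight.

The edges are $t\to t+u\pmod{u+v}$ for $t\neq v$. Since $u$ is coprime to $u+v$, they form a path from $u$ to $v$ through all the vertices. The outgoing red legs are at $t\geq v$ and the incoming blue legs are at $t\geq u$. They are at capacity. The incoming red legs are at $t\leq u$ and the outgoing blue legs are at $t\leq v$. They carry zero. So this is a half.

\subsection{Limiting moments and covariances}
It remains to join two halves in such a way that (G3) holds.

\begin{lemma}\label{lem:glue}
Let $\lambda_0\neq1$ be a positive rational of height $h$. There is $\pi\in\mathcal A(2h-2)$ with $J_{\lambda_0}V_\pi\neq0$. There is also such a partition in $\mathcal A(k_0,l_0)$, for some $k_0,l_0\geq1$ with $k_0+l_0=2h-2$.
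\end{lemma}

\begin{proof}
Interchanging the colours preserves (G1)--(G3) and replaces $V_\pi(\lambda)$ by $\lambda^{r+1}V_\pi(1/\lambda)$. So we may assume that $\lambda_0=u/v>1$. Let $\Gamma$ be the half constructed above. Let $\overline\Gamma$ be a copy with the same colours and flows, and with all directions reversed.

At each vertex of $\Gamma$, match the incoming half-edges with the outgoing ones so that matched half-edges have different colours. This is possible by (G1). Since $\Gamma$ has no cycle, it splits into alternating directed paths, each going from an incoming leg to an outgoing leg. We call them \emph{strands}. The \emph{class} of a leg consists of its direction, colour and flow. Let $\mathcal B$ be the multigraph whose vertices are the classes occurring in $\Gamma$, with one edge for each strand, joining the classes of its two ends.

We claim that $\mathcal B$ is connected. In the symmetric case this is clear, because there is only one outgoing class. In the non-symmetric case there are four classes. The vertex $u$ has an incoming blue leg and an outgoing red leg, and these form a strand. There are $u$ incoming red legs and only $v<u$ outgoing blue legs, so some strand joins the two red classes. The outgoing blue class is joined to some incoming class. This proves the claim.

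By Euler's theorem, $\mathcal B$ has a closed walk using each edge exactly once in each direction. Read a step from an incoming class to an outgoing class as the corresponding strand of $\Gamma$. Read the opposite step as the reversed strand in $\overline\Gamma$. Join the last leg of each strand in this cyclic sequence to the first leg of the next. The joined legs have the same colour and flow, and every leg is used once.

We obtain a graph on $2h-2$ vertices which satisfies (G1)--(G3) with one trail. Let $S$ be the vertex set of $\Gamma$, and let $U$ consist of the joining edges with non-zero flow. By (a) and (b), $(S,U)$ is a strict resonance of size $2h$ with $(\alpha,\beta)=(u,v)$. Proposition \ref{pro:volume}(iii) gives the first assertion.

There are $u\geq2$ red edges from $\Gamma$ to $\overline\Gamma$, all carrying the same flow. Exchange the heads of two of them. This splits the trail into two closed alternating trails. The graph stays connected and the strict resonance is preserved, which gives the second assertion.
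\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:moments} and \ref{thm:cov}]
Lemma \ref{lem:formula} expresses $M_r$ and $\sigma_{k,l}$ as combinations of the $V_\pi$ with non-negative weights. Proposition \ref{pro:volume} therefore gives regularity, the degree, the upper bounds for the heights of breakpoints, and the weak inequalities for the jumps. The weights are positive for $M_r$, and also for $\sigma_{k,l}$ when $\kappa>1$. So for a strict inequality it suffices to find one admissible $\pi$ with $J_{\lambda_0}V_\pi\neq0$.

Insert a new vertex into a blue edge of $G_\pi$, and attach a red loop to it. This preserves (G1)--(G3) and lengthens the chosen trail by two. It does not change the volume, since the loop has capacity one.

For $\lambda_0\neq1$, apply this operation repeatedly to the graphs of Lemma \ref{lem:glue}. We obtain the required partitions for all $r\geq2h-2$, and for all $k,l\geq2h-3$. For $\lambda_0=1$, start instead from Example \ref{ex:one}. This covers all $r\geq3$ and all $k,l\geq1$.
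\end{proof}

\begin{remark}
Suppose that the inputs are independent standard Brownian motions, as in the time-dependent model of \cite{KMS}. Evaluate the two traces at times $0<t_1\leq t_2$. The proof of Lemma \ref{lem:formula} then gives the weight $2t_1^{k+j}t_2^{l-j}$ to a partition with $2j$ cross blocks. These weights are positive, so Theorem \ref{thm:cov} also holds for this two-time covariance.
\end{remark}

\section{Toeplitz matrices with smooth test functions}\label{sec:smooth}

Farey fractions of order $r$ are at least $r^{-2}$ apart. This allows us to differentiate polynomial expansions term by term in $\lambda$, as in Bernstein's proof of the inverse theorems of approximation theory (see \cite{DL}). We fix an arbitrary integer $\Lambda\geq2$ and work on $(0,\Lambda)$. Constants may depend on $\Lambda$.

\begin{lemma}\label{lem:markov}
Let $F$ be a linear combination of the constant $1$ and volumes $V_\pi$ with at most $r$ blocks. Then its one-sided derivatives satisfy
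\[
\sup_{(0,\Lambda)}|F^{(j)}|\leq\big(2(r+1)^4\big)^j\sup_{(0,\Lambda)}|F|,\qquad j\geq0.
\]
\end{lemma}

\begin{proof}
The fractions with denominator at most $r+1$ divide $[0,\Lambda]$ into intervals of length at least $(r+1)^{-2}$. By Proposition \ref{pro:volume}(i), $F$ is a polynomial of degree at most $r+1$ on each of them. Markov's inequality \cite[Chapter 4]{DL} states that $\sup_I|P'|\leq2(\deg P)^2|I|^{-1}\sup_I|P|$ for a polynomial $P$ on an interval $I$. Apply it $j$ times.
\end{proof}

Let $\nu$ be the Gaussian law $N(0,4\Lambda)$, and let $\psi_j$ be its orthonormal Hermite polynomials. We have
\begin{equation}\label{eq:hermite}
\psi_j'=\sqrt{j/(4\Lambda)}\,\psi_{j-1},\qquad \psi_j(y)^2\leq2e^{y^2/(8\Lambda)}.
\end{equation}
The second relation is Cram\'er's inequality \cite[22.14.17]{AS}. Let $Q_k$ be the polynomial of degree $k$ with $Q_k(y^2)=\psi_{2k}(y)$.

\begin{lemma}\label{lem:bounds}
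For standard Gaussian inputs and $p\leq\Lambda n$,
\[
\frac1n\E\Tr e^{TT'/(8\Lambda)}\leq\sqrt2,\qquad \frac1n\Var\Tr Q_k(TT')\leq Ck .
\]
Under Assumption I, $\int e^{x/(8\Lambda)}d\mu_\lambda(x)\leq\sqrt2$ for all $\lambda<\Lambda$.
\end{lemma}

\begin{proof}
Apply Wick's formula to $\E\Tr(TT')^r$ and fix a pair-partition. There are $n$ starting points. There are at most $\Lambda n$ choices for the first step of each pair, and at most two for the second. Hence $\frac1n\E\Tr(TT')^r\leq(2r-1)!!\,(2\Lambda)^r$. The first bound follows from $\sum_r(2r-1)!!/(4^rr!)=\sqrt2$. So does the last, since $M_r$ does not depend on the law of the inputs.

Let $y_1^2,\dots,y_n^2$ be the eigenvalues of $TT'$. The gradient of $\Tr Q_k(TT')$ with respect to the matrix $T$ is $2Q_k'(TT')T$, and its squared Frobenius norm is $\sum_i\psi_{2k}'(y_i)^2$. Each input occurs at most $2n$ times in $T$, so the linear map from the inputs to $T$ has norm at most $\sqrt2$. The Gaussian Poincar\'e inequality gives
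\[
\Var\Tr Q_k(TT')\leq2\E\sum_i\psi_{2k}'(y_i)^2 .
\]
Now use \eqref{eq:hermite} and the first bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We treat $L_f$ and $\sigma_f^2$ together. In statements about variances, the inputs are Gaussian and $\kappa=3$.

\vskip2pt
\noindent\textbf{Step I: Regularity.} For $f\in\mathcal F$ and $g(y)=f(y^2)$, put
\[
c_k(f)=\int g\,\psi_{2k}\,d\nu,\qquad \|f\|_j=\max_{i\leq j}\|g^{(i)}\|_{L^2(\nu)}.
\]
Repeated Gaussian integration by parts gives
\begin{equation}\label{eq:coeff}
|c_k(f)|\leq C_j(1+k)^{-j/2}\|f\|_j,\qquad j\geq0 .
\end{equation}
Since $g$ is even, \eqref{eq:hermite} and \eqref{eq:coeff} show that $f=\sum_kc_k(f)Q_k$ pointwise, with partial sums dominated by a multiple of $e^{x/(16\Lambda)}$.

Let $\Sigma_{k,l}(\lambda)$ be the limit of $\frac1n\Cov(\Tr Q_k(TT'),\Tr Q_l(TT'))$. By Lemma \ref{lem:bounds}, these normalized covariances are bounded by $C\sqrt{kl}$ uniformly in $n$, and $|L_{Q_k}|\leq C$ on $(0,\Lambda)$. The same lemma shows that the expansion of $\Tr f(TT')$ converges in $L^2$. By dominated convergence, $\sigma_f^2$ exists and
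\begin{equation}\label{eq:series}
L_f=\sum_kc_k(f)L_{Q_k},\qquad \sigma_f^2=\sum_{k,l}c_k(f)c_l(f)\Sigma_{k,l}.
\end{equation}

By Lemmas \ref{lem:formula} and \ref{lem:markov}, each one-sided derivative of $L_{Q_k}$ or $\Sigma_{k,l}$ is bounded on $(0,\Lambda)$ by a polynomial in $k$ and $l$. By \eqref{eq:coeff}, the series \eqref{eq:series} therefore converge uniformly after any number of termwise differentiations. Each term is regular by Proposition \ref{pro:volume}, so the sums are regular.

\vskip2pt
\noindent\textbf{Step II: Continuity of the jumps.} Fix a rational $\lambda_0<\Lambda$ and write $J=J_{\lambda_0}$. Termwise differentiation gives
\begin{equation}\label{eq:Jseries}
JL_f=\sum_kc_k(f)JL_{Q_k},\qquad J\sigma_f^2=\sum_{k,l}c_k(f)c_l(f)J\Sigma_{k,l}.
\end{equation}
For some $j$, these are a bounded linear form and a bounded quadratic form with respect to $\|\cdot\|_j$. By Lemma \ref{lem:formula} and Proposition \ref{pro:volume}, all the non-zero numbers among $JM_r$ and $J\sigma_{k,l}$ have the sign $\varepsilon(\lambda_0)$. By Theorems \ref{thm:moments} and \ref{thm:cov}, each of the two families contains a non-zero number.

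The Taylor polynomials of $f(x)=\cosh(s\sqrt x)$ converge to $f$ in every norm $\|\cdot\|_j$. Hence
\[
JL_f=\sum_{r\geq1}\frac{s^{2r}}{(2r)!}JM_r\neq0,\qquad
J\sigma_f^2=\sum_{k,l\geq1}\frac{s^{2k+2l}}{(2k)!\,(2l)!}J\sigma_{k,l}\neq0 .
\]

\vskip2pt
\noindent\textbf{Step III: The remaining test functions.} Let $\varphi(x)$ be $\log(1+x)$, $(1+x)^{-1}$ or $e^{-x}$, and put $f_s(x)=\varphi(sx)$. The Taylor coefficients $\varphi_r$ of $\varphi$ at zero, for $r\geq1$, are non-zero and alternate in sign. All derivatives of $\varphi$ of positive order are bounded on the closed right half-plane. Thus $c_k(f_s)$ is holomorphic for $\operatorname{Re}s>0$, and \eqref{eq:coeff} holds there locally uniformly. So the series \eqref{eq:Jseries} for $f=f_s$ are holomorphic in this half-plane. We show that they do not vanish identically.

For any $R\geq1$, Taylor's formula with integral remainder gives
\[
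\varphi(x)=\sum_{r\leq R}\varphi_rx^r+x^{R+1}\zeta(x),
\]
where $\zeta$ and all its derivatives are bounded on $[0,\infty)$. It follows that
\[
\Big\|f_s-\sum_{r\leq R}\varphi_rs^rx^r\Big\|_j=O(s^{R+1})\qquad(s\downarrow0).
\]
Let $r_0$ be the least $r$ with $JM_r\neq0$, and let $r_1$ be the least value of $k+l$ with $J\sigma_{k,l}\neq0$. By Step II,
\begin{align*}
JL_{f_s}&=s^{r_0}\varphi_{r_0}JM_{r_0}+O(s^{r_0+1}),\\
J\sigma_{f_s}^2&=s^{r_1}\sum_{\substack{k+l=r_1\\k,l\geq1}}\varphi_k\varphi_lJ\sigma_{k,l}+O(s^{r_1+1}).
\end{align*}
All non-zero terms in the last sum have the sign $(-1)^{r_1}\varepsilon(\lambda_0)$. So both leading coefficients are non-zero, and each of the two functions of $s$ has at most countably many zeros. The union of these zeros, over the rationals $\lambda_0$ and the three choices of $\varphi$, is the required countable set.
\end{proof}

\section{Stieltjes transform and Schatten norms}\label{sec:app}

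\begin{proof}[Proof of Corollary \ref{cor:noeq}]
The function $m$ is continuous in $\lambda$ by Theorem \ref{thm:smooth}(i), and $|\partial_sm|\leq s^{-2}$. So it is jointly continuous. Suppose that $\Phi\not\equiv0$, and let $\partial_1$ denote differentiation in its first variable.

If every $\partial_1^j\Phi$ vanished on the given part of the graph of $m$, then $\Phi$ would vanish on the segments through this graph in the first coordinate direction. These fill an open set, which is impossible. Let $j\geq1$ be the least integer such that $\partial_1^j\Phi$ is non-zero at some point of that part of the graph. The analytic implicit function theorem, applied to $\partial_1^{j-1}\Phi$, shows that $m$ is analytic on some open rectangle.

On the other hand, $sm(s,\lambda)=\int(1+x/s)^{-1}d\mu_\lambda(x)$. By Theorem \ref{thm:smooth}(iii), this has a transition at every rational $\lambda$ for all but countably many $s$. This is a contradiction.
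\end{proof}

We close with the Schatten norm $\|T\|_{2r}=(\Tr(TT')^r)^{1/(2r)}$. Under Assumption I with $a_0\equiv0$, it is proved in \cite[Section 7]{KMS} that $n^{-1/(2r)}\|T\|_{2r}$ converges in probability to $M_r(\lambda)^{1/(2r)}$.

\begin{corollary}
Let $T$ be a symmetric or non-symmetric Toeplitz matrix satisfying Assumption I with $a_0\equiv0$, and let $r\geq3$ be an integer. The limit in probability of $n^{-1/(2r)}\|T\|_{2r}$ is real analytic in $\lambda$ except at the rationals of height $h\leq r/2+1$. At each of these it has a transition of order $2h-1$.
\end{corollary}

\begin{proof}
We have $M_r(\lambda)\geq M_1(\lambda)^r=\lambda^r>0$. The map $x\mapsto x^{1/(2r)}$ is analytic on $(0,\infty)$ with non-zero derivative. The claim follows from Theorem \ref{thm:moments} and the chain rule.
\end{proof}

\end{document}
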